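\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\rad}{\mathcal{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Pn}{\mathsf{P}_n}
\newcommand{\cPn}{\tilde{\mathsf{P}}_n}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Excess Risk Bound\\ for Multi-Observation Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frongillo, Mehta, Morgan, and Waggoner gave an excess risk bound for regression with a loss that needs several labels at each feature vector, when the labels are borrowed from nearby points through maximum matchings.
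We give a short proof of their main theorem, with the same algorithm, hypotheses, and constants in the risk bound.
One extremal set, two union bounds, and Hall's theorem replace the heavy and light cells and the Poissonization of the original analysis.
The argument applies to every choice of maximum matchings, and it needs only a smaller logarithmic factor in the sample size.
\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) ordinarily compares each prediction $f(x)$ with one label.
\citet{cfmw17} studied \emph{multi-observation} losses $\ell(f(x),y_1,\dots,y_m)$, which compare it with $m$ independent labels drawn at the same $x$.
These let ERM aim directly at statistics such as the conditional variance, which minimizes the expectation of $(f(x)-\frac12(y_1-y_2)^2)^2$.
Since data sets seldom repeat a feature vector, they proposed borrowing labels from nearby points, and gave a first risk bound when the conditional distributions are Lipschitz in total variation.

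\citet{fmmw18} developed this proposal into the \textsc{Improved Sampling} algorithm.
It draws $n$ points, which we call \emph{anchors}, and finds labels for them by computing a maximum matching with each of $m$ fresh batches of data.
Their main theorem says that, for any feature distribution on $[0,1]^d$, the borrowed labels add only $O(1/\sqrt n)$ to the usual Rademacher bound on the excess risk.
The main difficulty is to show that all but $O(\sqrt n)$ anchors find a nearby partner in every batch.

\paragraph{Contributions.}
We give a simpler proof of this theorem (Theorem~\ref{thm:main}).
The idea is to name the anchors that may go unmatched before any batch is drawn.
They form the set $S$ that maximizes
\[
|S|-\kappa\cdot\bigl(\text{probability that a fresh point is near an anchor of }S\bigr)
\]
for a suitable $\kappa$.
Maximality gives two inequalities.
The first implies that $S$ is small, and the second implies Hall's condition for the other anchors, each by a single union bound.
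Coupling the borrowed labels with ideal ones then gives the theorem.
We use no lemma of \citet{fmmw18}, and \S~\ref{sec:comparison} compares the two proofs.

\paragraph{Sources of the ideas.}
We take from \citet{fmmw18} the partition of the cube into small cells and the view of the borrowed labels as a corrupted ideal sample.
Passing to a set of maximum deficiency is a classical device in matching theory \citep{ore55}.
Our $S$ is a weighted version, akin to the low-expansion blocks in the matching skeleton of \citet{gkk12}.
\citet{kmt20} used that skeleton to get around the non-uniqueness of maximum matchings in randomly partitioned graphs.
Checking Hall's condition by a union bound goes back to \citet{er64}.
What we add is to measure neighborhoods by the feature distribution itself, so that one small set serves for all batches.

\section{Background: ERM and Matchings}
\label{sec:background}

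Let $\D$ be any distribution on $\X=[0,1]^d$, and let $\D_x$ be the distribution of the label at $x$, on a label space $\Y$.
An ideal \emph{metasample} $(X,\bY)$ has $X\sim\D$ and, given $X$, $\bY\sim(\D_X)^m$.
Let $\F$ be a class of real-valued functions on $\X$, and write $\ell_f(x,\mathbf y)=\ell(f(x),\mathbf y)$.
The loss takes values in $[0,B]$ and is $L$-Lipschitz in its first argument.
We write $\PP g=\E[g(X,\bY)]$, and $f^*$ denotes a minimizer of the risk $\PP\ell_f$ over $\F$.\footnote{We make the usual conventions: $\Y$ is a standard Borel space, the minimizers we name exist, and all suprema and selections are measurable. Logarithms are natural.}
The Rademacher complexity of $\F$ is
\[
\rad_n(\F)=\E\Bigl[\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_i f(X_i)\Bigr],
\]
where the $X_i\sim\D$ and the uniform signs $\sigma_i$ are all independent.

We use four textbook facts.
\begin{description}
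\item[Hall's theorem] \citep{hall35}.
If every set $A$ of left vertices of a finite bipartite graph has at least $|A|$ neighbors, then some matching covers all left vertices.

\item[Maximal coupling] \citep{lindvall92}.
Any distributions $\mu,\nu$ on $\Y$ are the marginals of a pair $(U,V)$ with $\Pr(U\ne V)=D_{TV}(\mu,\nu):=\sup_E|\mu(E)-\nu(E)|$.

\item[Bounded differences] \citep{mcdiarmid89}.
Let $\Phi$ be a function of $n$ independent variables that changes by at most $c$ when any one of them is changed. For $\lambda>0$,
\begin{equation}\label{eq:bd}
\Pr\bigl(\Phi>\E\Phi+c\sqrt{n\lambda/2}\bigr)\le e^{-\lambda}.
\end{equation}

\item[Symmetrization and contraction] \citep[Lemmas 26.2 and 26.9]{ssbd14}.
If $\Pn$ denotes the average over $n$ independent ideal metasamples, then
\begin{equation}\label{eq:sym}
\E\Bigl[\sup_{f\in\F}(\PP-\Pn)\ell_f\Bigr]\le 2L\rad_n(\F).
\end{equation}
\end{description}

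\section{The Algorithm}
\label{sec:algorithm}

The following is Algorithm 2 of \citet{fmmw18}.

\begin{quote}
\textsc{Improved Sampling}$(n,m,N,\eps)$
\begin{enumerate}
\item Draw independent anchors $X_1^*,\dots,X_n^*\sim\D$.
\item In each round $j=1,\dots,m$:
\begin{enumerate}
\item Draw a fresh batch of $k=\lfloor N/m\rfloor$ independent points from $\D$. Join each anchor to all batch points at Euclidean distance at most $\eps$.
\item Take a maximum matching of this graph. Give the uncovered anchors distinct unused batch points, at any distance.
\item For each $i\in[n]$, let $X_{i,j}$ be the point given to $X_i^*$, and draw $\tilde Y_{i,j}\sim\D_{X_{i,j}}$.
\end{enumerate}
\item With $\tilde\bY_i=(\tilde Y_{i,1},\dots,\tilde Y_{i,m})$, return a minimizer $\tilde f\in\F$ of $\sum_{i=1}^n\ell_f(X_i^*,\tilde\bY_i)$.
\end{enumerate}
\end{quote}

The choices in step 2(b) may follow any rule that does not look at labels.
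Different draws are different vertices even if they coincide in $\X$, and we identify the anchors with their indices in $[n]$.
The next lemma is all we need to know about the matchings.

\begin{lemma}[Sampling Lemma]\label{lem:sampling}
Let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:params}
n\ge2\log\frac8\delta,\qquad \eps=\frac1{\sqrt n},\qquad
N\ge10^4\,m\,n^{(d+1)/2}d^{d/2}\log\frac{mn}{\delta}.
\end{equation}
With probability at least $1-\delta/2$, there is a set $S$ of at most $\frac12\sqrt{n\log(4/\delta)}$ anchors such that, in every round, every maximum matching covers all anchors outside $S$.
\end{lemma}

We prove this in \S~\ref{app:sampling}, using the set $S$ from the introduction.
Its neighborhood has mass at most $|S|/\kappa$, and many anchors are unlikely to crowd into so little mass.
Every set $A$ of other anchors has mass at least $|A|/\kappa$ nearby that is out of the reach of $S$.
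These anchors can therefore be matched without competing with $S$, so a maximum matching must cover them.

\section{Risk bound}
\label{sec:risk}

Borrowed labels are useful under the assumption that, for all $x,x'\in\X$,
\begin{equation}\label{eq:A1}
D_{TV}(\D_x,\D_{x'})\le K\|x-x'\|_2. \tag{A1}
\end{equation}

\begin{theorem}[Excess risk]\label{thm:main}
Let $\delta\in(0,1)$, and suppose that \eqref{eq:A1} and \eqref{eq:params} hold.
With probability at least $1-\delta$, the output $\tilde f$ of \textsc{Improved Sampling}$(n,m,N,\eps)$ satisfies
\[
\PP\ell_{\tilde f}\le\PP\ell_{f^*}+2L\rad_n(\F)
+2B\Bigl(2\sqrt{\log\tfrac4\delta}+mK\Bigr)\frac1{\sqrt n}.
\]
\end{theorem}

The theorem ``Excess risk with corrupted samples'' of \citet[\S~4.1]{fmmw18} states this conclusion for $N=Cmn^{(d+1)/2}d^{d/2}\log\frac{m(nd)^d}{\delta}$ with a universal constant $C$.
Since $(nd)^d\ge n$, Theorem~\ref{thm:main} gives it for every $C\ge10^4$.

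\begin{proof}[Proof sketch]
Couple each borrowed label with an ideal one.
A metasample can differ from its ideal copy only if its anchor is left uncovered in some round, or if one of $m$ couplings at distance at most $\eps$ fails.
Lemma~\ref{lem:sampling} bounds the number of the first kind, and \eqref{eq:bd} the number of the second.
Each adds at most $2B/n$ to the standard bound for ERM.
The complete proof is in \S~\ref{app:risk}.
\end{proof}

\section{Comparison to the Original Proof}
\label{sec:comparison}

The only earlier proof we know is that of \citet{fmmw18}, and our comments refer to its arXiv version.
Its sampling argument runs through three lemmas.
It separates heavy cells from light ones, bounds the number of anchors in light cells, Poissonizes both sample sizes, applies a bound for Poisson races in each heavy cell, and removes the Poissonization by monotonicity and Poisson tail bounds.
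Two further lemmas compare $\tilde f$ with $f^*$ by way of a second empirical minimizer, trained on the ideal sample.
Here the cells are not classified, the sample sizes stay fixed, and $\tilde f$ is compared with $f^*$ directly.

The shorter route also settles four points that the original argument passes over.
\begin{enumerate}
\item Its sampling lemma shows that a good assignment \emph{exists}.
The algorithm may choose other maximum matchings, which miss different anchors in different rounds, and adding up the rounds would lose a factor of $m$.
Lemma~\ref{lem:sampling} covers all choices.
\item It treats $\D_{x'}$ as a mixture $(1-\tau)\D_x+\tau Q$ with $\tau=K\eps$.
A total variation bound of $\tau\in(0,1)$ does not give this: take $\D_x=\mathrm{Bernoulli}(\tau)$ and $\D_{x'}=\mathrm{Bernoulli}(0)$.
A maximal coupling always exists.
\item Its three error terms, as chosen there, sum to the stated bound plus $B\sqrt{2\log(4/\delta)/n}$.
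We obtain the stated constant.
\item It counts $(nd)^{d/2}$ cells without rounding.
Rounding up along every axis can cost an unbounded factor when $d\gg n$.
Lemma~\ref{lem:grid} is included only to handle this; for $d\le n$ the grid with $\lceil\sqrt{nd}\rceil$ intervals per axis already suffices.
\end{enumerate}

\section{Conclusion and Future Work}

With high probability, one small set, determined by the anchors and $\D$, contains every anchor that \textsc{Improved Sampling} can leave uncovered.
The cube enters the proof only through a partition.
Thus Theorem~\ref{thm:main} holds on any separable metric space that splits into $r\ge\sqrt n$ Borel sets of diameter at most $1/\sqrt n$, with batches of size $k\ge1000\,r\sqrt n\log(16mn/\delta)$.
We have not revisited the fast rates or the lower bounds of \citet{fmmw18}.
Our proof also uses that the matchings have maximum size, and we leave open whether greedy matchings give the same guarantee.

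\appendix

\section{Proof of the sampling lemma}
\label{app:sampling}

In both appendices, $\lambda=\log(4/\delta)$.
Note that $\lambda>1$, and that \eqref{eq:params} gives $n\ge2\lambda$ and $n\ge4$.

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Partition $\X$ into $r=\lfloor e(nd)^{d/2}\rfloor\ge\sqrt n$ cells of diameter at most $\eps$, some possibly empty (Lemma~\ref{lem:grid} below).
Put $\kappa=500\,r\sqrt n$.
By \eqref{eq:params},
\[
k\ge6\kappa\log\frac{mn}\delta\ge2\kappa\log\frac{16mn}\delta .
\]

For $A\subseteq[n]$, let $\Gamma(A)$ be the set of points of $\X$ at distance at most $\eps$ from some anchor in $A$.
Let $S\subseteq[n]$ maximize $|S|-\kappa\,\D(\Gamma(S))$, with ties broken in a fixed order.
Comparing $S$ with $\emptyset$ and with $S\cup A$ gives
\begin{equation}\label{eq:extremal}
\D(\Gamma(S))\le\frac{|S|}\kappa,
\qquad
\D\bigl(\Gamma(A)\setminus\Gamma(S)\bigr)\ge\frac{|A|}\kappa
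\quad\text{for all }A\subseteq[n]\setminus S.
\end{equation}

\emph{The set $S$ is small.}
A cell containing an anchor of $S$ lies inside $\Gamma(S)$.
So if $|S|=s$, then by \eqref{eq:extremal} some union of at most $s$ cells has mass at most $s/\kappa$ and contains at least $s$ anchors.
There are at most $\binom{r+s}{s}$ ways to choose at most $s$ cells, and $\binom ns$ ways to choose $s$ anchors.
For $s>s_0:=\frac12\sqrt{n\lambda}$ we have $n+nr/s\le3r\sqrt n$.
Using $\binom ts\le(et/s)^s$, we get
\[
\Pr(|S|=s)\le\binom{r+s}{s}\binom ns\Bigl(\frac s\kappa\Bigr)^s
\le\Bigl(\frac{e^2(n+nr/s)}{\kappa}\Bigr)^s
\le\Bigl(\frac{3e^2}{500}\Bigr)^s\le e^{-3s}.
\]
Since $s_0\ge\lambda/\sqrt2$, summing gives $\Pr(|S|>s_0)\le2e^{-3s_0}\le2e^{-2\lambda}\le\delta/4$.

\emph{The other anchors are always covered.}
Condition on the anchors, which fixes $S$.
Fix a round and a set $A\subseteq[n]\setminus S$ of size $a\ge1$, and let $T$ count the batch points in $\Gamma(A)\setminus\Gamma(S)$.
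By \eqref{eq:extremal}, $T\sim\mathrm{Bin}(k,p)$ with $p\ge a/\kappa$.
Markov's inequality gives
\[
\Pr(T<a)\le2^a\E[2^{-T}]=2^a(1-p/2)^k
\le\bigl(2e^{-k/(2\kappa)}\bigr)^a\le\Bigl(\frac\delta{8mn}\Bigr)^a.
\]
There are $m$ rounds and at most $n^a$ sets of size $a$.
So, except with probability at most $m\sum_{a\ge1}(\frac{\delta}{8m})^a\le\delta/4$, we have $T\ge|A|$ for all rounds and all $A$.

In that case Hall's theorem gives, in each round, a matching $H$ of all the anchors outside $S$ to batch points outside $\Gamma(S)$.
Let $M$ be any maximum matching of that round.
The edges of $M$ at anchors of $S$ end in $\Gamma(S)$, so together with $H$ they form a matching.
It would be larger than $M$ if $M$ missed an anchor outside $S$.
Hence $M$ covers all of these anchors.
\end{proof}

\begin{lemma}[Rounding the grid]\label{lem:grid}
For $n\ge4$, the cube $[0,1]^d$ has a partition into at most $e(nd)^{d/2}$ boxes of diameter at most $1/\sqrt n$.
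\end{lemma}

\begin{proof}
Choose integers $q_1,\dots,q_d$ that differ by at most one and sum to $\lceil d\sqrt{n(d+1)}\rceil$, and let $q$ be their mean.
Cut axis $i$ into $q_i$ equal intervals.
By the AM--GM inequality, the number of boxes is at most
$q^d\le(n(d+1))^{d/2}(1+\frac1{2d})^d\le e(nd)^{d/2}$.

We have $q^2\ge n(d+1)\ge4d$, each $q_i\ge\lfloor q\rfloor\ge2q/3$, and $\sum_i(q_i-q)^2\le d/4$.
Expand $u\mapsto u^{-2}$ about $q$ by Taylor's theorem.
The linear terms sum to zero, so the squared diameter of a box is
\[
\sum_{i=1}^d\frac1{q_i^2}\le\frac d{q^2}+\frac3{(2q/3)^4}\cdot\frac d4
\le\frac d{q^2}+\frac{4d}{q^4}\le\frac{d+1}{q^2}\le\frac1n. \qedhere
\]
\end{proof}

\section{Proof of the excess risk bound}
\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the anchors, the batches, and the choices in step 2(b).
The labels $\tilde Y_{i,j}\sim\D_{X_{i,j}}$ are then independent.
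Independently for each $(i,j)$, couple $\tilde Y_{i,j}$ maximally with a label $Y_{i,j}\sim\D_{X_i^*}$, and put $\bY_i=(Y_{i,1},\dots,Y_{i,m})$.

Let $Z$ count the anchors $i$ that are covered by all $m$ maximum matchings but have $\bY_i\ne\tilde\bY_i$.
Under the conditioning, $Z$ is a sum of $n$ independent indicators, each of mean at most $mK/\sqrt n$ by \eqref{eq:A1}.
Apply \eqref{eq:bd} to $Z$ with $c=1$, remove the conditioning, and count the other anchors by Lemma~\ref{lem:sampling}.
With probability at least $1-3\delta/4$,
\begin{equation}\label{eq:bad}
b:=\bigl|\{i:\bY_i\ne\tilde\bY_i\}\bigr|
\le mK\sqrt n+\sqrt{n\lambda/2}+\tfrac12\sqrt{n\lambda}.
\end{equation}

The conditional law of $(\bY_i)_{i\in[n]}$ is $\bigotimes_i(\D_{X_i^*})^m$, which depends only on the anchors.
So, unconditionally, the pairs $(X_i^*,\bY_i)$ are independent ideal metasamples.
Let $\Pn$ denote the average over them, and $\cPn$ the average over the pairs $(X_i^*,\tilde\bY_i)$.
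Put $g_f=\ell_f-\ell_{f^*}$, which takes values in $[-B,B]$, and $\Phi=\sup_{f\in\F}(\PP-\Pn)g_f$.
Since $(\PP-\Pn)\ell_{f^*}$ has mean zero, \eqref{eq:sym} gives $\E\Phi\le2L\rad_n(\F)$.
By \eqref{eq:bd} with $c=2B/n$, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:dev}
\Phi\le2L\rad_n(\F)+\frac{2B}n\sqrt{n\lambda/2}.
\end{equation}

With probability at least $1-\delta$, both \eqref{eq:bad} and \eqref{eq:dev} hold.
The definition of $\tilde f$ gives $\cPn g_{\tilde f}\le0$, so in that case
\begin{align*}
\PP\ell_{\tilde f}-\PP\ell_{f^*}
&\le(\PP-\Pn)g_{\tilde f}+(\Pn-\cPn)g_{\tilde f}
\le\Phi+\frac{2B}n\,b\\
&\le2L\rad_n(\F)+2B\Bigl(\bigl(\sqrt2+\tfrac12\bigr)\sqrt\lambda+mK\Bigr)\frac1{\sqrt n}.
\end{align*}
Since $\sqrt2+\frac12<2$, the theorem follows.
\end{proof}

\end{document}
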